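# A note on the oracle property of adaptive group lasso

Claude

*Autonomous unpublished manuscript*

**Abstract**

Wang and Leng (2008) showed that a suitably tuned adaptive group lasso is $\sqrt n$-consistent, discards the irrelevant factors with probability tending to one, and has the limiting distribution of the *oracle* estimator. We give a shorter proof in their setting: a linear model of fixed dimension with a nonsingular limiting design and the usual least squares asymptotics. We split the difference between the estimator and the oracle into two pieces with orthogonal fitted values. Deleting either piece cannot decrease the objective function, and this one inequality yields all three results. No preliminary rate, derivative, subgradient or convexity argument is needed.

## 1. Introduction

The lasso of Tibshirani (1996) estimates regression coefficients and selects variables in one minimization. Zou (2006) showed that coefficient-specific penalties give it the oracle property of Fan and Li (2001). For predictors that come in groups, Yuan and Lin (2006) introduced the group lasso. Wang and Leng (2008) combined the two ideas in the adaptive group lasso (agLasso). With the dimension fixed and the tuning parameters of suitable orders, they established its estimation consistency, selection consistency and oracle property. Related results are due to Bach (2008) and Nardi and Rinaldo (2008). The high-dimensional problem (Wei and Huang, 2010) is not considered here.

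The usual proof has three stages. First, a rate of convergence is obtained. Second, the rate is inserted into an optimality condition to exclude the irrelevant variables. Third, the relevant coefficients are shown to be nonzero, so that the objective function can be differentiated and the normal equation expanded. Wang and Leng (2008) carry out the first stage by localization and convexity, whereas Zou (2006) starts from a limit theorem for minimizers of random convex functions. The shortest proofs known to us are written for ungrouped coefficients and adapt readily to groups. They get the rate by comparing the objective function at the estimator and at the truth (Suzuki and Yoshida, 2018; Amann and Schneider, 2018). Ghosh et al. (2026, Theorem 5.1 and Proposition 5.2) use a comparison in the second stage as well, but keep all three stages. Another route is the primal–dual witness method (Wainwright, 2009; Lee et al., 2015), which analyzes a restricted penalized problem and certifies its solution with a subgradient.

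We replace the three stages by one deterministic inequality, applied to two vectors. Its ingredients are classical. Comparing objective values is the idea behind the "basic inequality" (Bühlmann and van de Geer, 2011, Chapter 6). The orthogonal splitting is that of partitioned regression (Frisch and Waugh, 1933), which Yamada (2017) extended to the lasso. Comparing a minimizer with its projection onto a set, to show that it lies in the set, is the exact penalty argument of Clarke (1983, Proposition 2.4.3). Our contribution is to center the splitting at the oracle estimator and to observe that the same comparison then controls both pieces. We have not seen this proof elsewhere, and it relies on no result from the works above.

Section 2 describes the model and the estimator. Section 3 states the finite-sample bound and the three theorems. The proofs are in the Appendix.

## 2. Adaptive group lasso

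### 2.1. Model and notations

Consider the linear model
$$
Y=X\beta+e=\sum_{j=1}^p X_j\beta_j+e,
$$
where $Y\in\mathbb R^n$ and $X_j$ is the $n\times d_j$ design matrix of the $j$th factor. The numbers $p,d_1,\dots,d_p$ and the vector $\beta\in\mathbb R^d$, $d=\sum_j d_j$, do not depend on $n$. The factors are ordered so that $\beta_j\ne0$ for $j\le p_0$ and $\beta_j=0$ for $j>p_0$. For any $\theta\in\mathbb R^d$, let $\theta_a$ collect the blocks with $j\le p_0$ and $\theta_b$ the others, and partition $X=(X_a,X_b)$ accordingly. We write $\|\cdot\|$ for the Euclidean norm and $t_+=\max(t,0)$.

The *oracle* estimator $\beta^o$ is least squares on the relevant factors:
$$
\beta^o_a=(X_a^\top X_a)^{-1}X_a^\top Y,\qquad \beta^o_b=0 .
$$
The asymptotic results use three conditions, none of which involves the penalty.

* **(C1)** $n^{-1}X^\top X\to_p C$ for a positive definite matrix $C$.
* **(C2)** $n^{-1/2}X^\top e=O_p(1)$.
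* **(C3)** $\sqrt n(\beta_a^o-\beta_a)\to_d N(0,\Sigma_a)$.

Wang and Leng (2008) rely on the same facts. The first two enter their proof of estimation consistency, and the third identifies $\Sigma_a$ as the limiting covariance of the oracle.

All three hold for independent and identically distributed observations $(x_i,y_i)$ if $C=E(x_ix_i^\top)$ is finite and positive definite, $E(x_ie_i)=0$, and $V=E(e_i^2x_ix_i^\top)$ is finite. Indeed, the law of large numbers gives (C1). The central limit theorem gives (C2), and also (C3) because
$$
\sqrt n(\beta^o_a-\beta_a)=(n^{-1}X_a^\top X_a)^{-1}\,n^{-1/2}X_a^\top e .
$$
Here $\Sigma_a=C_{aa}^{-1}V_{aa}C_{aa}^{-1}$, which equals $\sigma^2C_{aa}^{-1}$ when $E(e_i^2\mid x_i)=\sigma^2$.

### 2.2. The agLasso estimator

The agLasso estimator $\hat\beta$ minimizes
$$
Q(\theta)=\frac12\|Y-X\theta\|^2+n\sum_{j=1}^p\lambda_j\|\theta_j\| . \tag{2.1}
$$
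The tuning parameters $\lambda_j\in[0,\infty]$ may depend on $n$ and on the data in any way, and we set $\infty\cdot0=0$. If $X$ has full column rank, then $Q$ is lower semicontinuous and coercive, so a minimizer exists and $Q(\hat\beta)\le Q(0)<\infty$. Under (C1) the rank is full with probability tending to one. On the complementary event all estimators may be defined arbitrarily.

### 2.3. Tuning parameter selection

The tuning parameters enter the theory only through
$$
a_n=\max_{j\le p_0}\lambda_j,\qquad b_n=\min_{j>p_0}\lambda_j ,
$$
with $a_n=0$ if $p_0=0$ and $b_n=\infty$ if $p_0=p$. Following Zou (2006), Wang and Leng (2008) recommend
$$
\lambda_j=\lambda\|\tilde\beta_j\|^{-\gamma}, \tag{2.2}
$$
where $\tilde\beta$ is the least squares estimator of the full model, $\lambda>0$ depends on $n$, and $\gamma>0$ is fixed.

## 3. Theoretical properties

Let $m$ and $M$ be the smallest and largest eigenvalues of $n^{-1}X^\top X$, and put $z_n=\|X^\top e\|/n$. The following bound involves no probability.

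**Lemma 1** (*Distance to the Oracle*). *Suppose that $m>0$ and $a_n<\infty$. Then $\hat\beta=\beta^o+u+v$, where $u_b=0$ and*
$$
\|u\|\le\frac2m\sqrt{p_0}\,a_n,\qquad
\|v\|\le\frac2m\Big(z_n+\sqrt{p_0}\,a_n-\sqrt{m/M}\;b_n\Big)_+ . \tag{3.1}
$$

The piece $u$ is a shrinkage error inside the true model. The piece $v$ carries all of $\hat\beta_b$, and it is exactly zero once $b_n$ passes a threshold.

The choice of $v$ is what removes the need for a preliminary rate. If one simply sets $\hat\beta_b$ to zero, the change in the loss contains the cross term $(\hat\beta_a-\beta_a)^\top X_a^\top X_b\hat\beta_b$, which calls for a bound on $\hat\beta_a$. We instead move $\hat\beta_a$ at the same time, so that the change $Xv$ in the fitted values is orthogonal to $X_a$. The cross term then disappears.

The three theorems of Wang and Leng (2008) can be read from (3.1).

**Theorem 1** (*Estimation Consistency*). *Assume (C1)–(C3) and $\sqrt n\,a_n=O_p(1)$. Then $\|\hat\beta-\beta\|=O_p(n^{-1/2})$.*

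Nothing is required of $b_n$ in this theorem. A condition on $b_n$ enters when exact zeros are wanted.

**Theorem 2** (*Selection Consistency*). *Assume (C1)–(C3), $\sqrt n\,a_n=O_p(1)$ and $\sqrt n\,b_n\to_p\infty$. Then $P(\hat\beta_b=0)\to1$.*

Since $\beta_j\neq0$ for $j\le p_0$, Theorem 1 also gives $P(\hat\beta_j\ne0)\to1$ for these factors. Hence, under the conditions of Theorem 2, the selected model is the true one with probability tending to one. Wang and Leng (2008) state both theorems under $\sqrt n\,a_n\to_p0$, which is a special case. That boundedness suffices is known for ungrouped coefficients (Suzuki and Yoshida, 2018).

**Theorem 3** (*Oracle Property*). *Assume (C1)–(C3), $\sqrt n\,a_n\to_p0$ and $\sqrt n\,b_n\to_p\infty$. Then $\sqrt n(\hat\beta-\beta^o)\to_p0$, and consequently $\sqrt n(\hat\beta_a-\beta_a)\to_dN(0,\Sigma_a)$.*

As in Wang and Leng (2008), the weights (2.2) meet these tuning conditions when $n^{1/2}\lambda\to0$ and $n^{(1+\gamma)/2}\lambda\to\infty$. To check this, note that (C1) and (C2) give $\tilde\beta-\beta=O_p(n^{-1/2})$. For $j\le p_0$ we then have $\sqrt n\lambda_j=\sqrt n\lambda\,O_p(1)\to_p0$. For $j>p_0$ we have $\sqrt n\lambda_j=n^{(1+\gamma)/2}\lambda/\|\sqrt n\tilde\beta_j\|^{\gamma}\to_p\infty$.

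## Appendix

**Proof of Lemma 1.** Let $L$ be the column space of $X_a$. The oracle residual $r=Y-X\beta^o$ is orthogonal to $L$, and $r-e=X_a(\beta_a-\beta_a^o)\in L$. Choose $u$ with $u_b=0$ so that $Xu$ is the orthogonal projection of $X(\hat\beta-\beta^o)$ onto $L$, and set $v=\hat\beta-\beta^o-u$. Then
$$
Y-X\hat\beta=r-Xu-Xv,\qquad Xu\in L,\qquad Xv\perp L,\qquad v_b=\hat\beta_b .
$$

Let $w$ be either $u$ or $v$, and compare $\hat\beta$ with $\hat\beta-w$. Because $Xu\perp Xv$,
$$
\|Y-X\hat\beta\|^2-\|Y-X(\hat\beta-w)\|^2=\|Xw\|^2-2r^\top Xw .
$$
For $j\le p_0$, the difference $\|\hat\beta_j\|-\|\hat\beta_j-w_j\|$ is at least $-\|w_j\|$. For $j>p_0$ it equals $\|w_j\|$, because $w_j$ is $0$ or $\hat\beta_j$. Since $\sum_{j\le p_0}\|w_j\|\le\sqrt{p_0}\|w\|$ and $\sum_{j>p_0}\|w_j\|\ge\|w_b\|$, we obtain
$$
0\ \ge\ \frac{Q(\hat\beta)-Q(\hat\beta-w)}{n}\ \ge\ \frac m2\|w\|^2-\frac{r^\top Xw}{n}-\sqrt{p_0}\,a_n\|w\|+b_n\|w_b\| . \tag{A.1}
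$$

For $w=u$, both $r^\top Xu$ and $u_b$ vanish, and (A.1) gives the first bound in (3.1).

For $w=v$, we have $r^\top Xv=e^\top Xv\le nz_n\|v\|$. Moreover, $X_bv_b=Xv-X_av_a$ is a difference of orthogonal vectors, so
$$
m\|v\|^2\le n^{-1}\|Xv\|^2\le n^{-1}\|X_bv_b\|^2\le M\|v_b\|^2 .
$$
If $v\neq0$, inserting these two estimates into (A.1) and dividing by $\|v\|$ gives the second bound. If $v=0$, that bound is trivial. □

In the remaining proofs, (C1) implies that $m$ and $M$ converge in probability to positive constants, and (C2) says that $\sqrt n z_n=O_p(1)$. Under the hypotheses of each theorem, Lemma 1 applies with probability tending to one.

**Proof of Theorem 1.** By (3.1), $\|u\|+\|v\|\le2(z_n+2\sqrt{p_0}\,a_n)/m=O_p(n^{-1/2})$. By (C3), $\beta^o-\beta$ is also $O_p(n^{-1/2})$. □

**Proof of Theorem 2.** The hypotheses give $\sqrt n\,(z_n+\sqrt{p_0}\,a_n-\sqrt{m/M}\,b_n)\to_p-\infty$. By (3.1), with probability tending to one $v=0$, and so $\hat\beta_b=v_b=0$. □

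**Proof of Theorem 3.** Again $v=0$ with probability tending to one, and now (3.1) gives $\sqrt n\,u\to_p0$. Thus $\sqrt n(\hat\beta-\beta^o)\to_p0$, and the limiting distribution follows from (C3) and Slutsky's theorem. □
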